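# Presence-only data, boosted trees and the estimation of prevalence

Claude

*Autonomous unpublished manuscript*

SUMMARY: Presence-only data determine the probability of presence up to a constant factor, fixed by the prevalence π. It is commonly held that π cannot be recovered under a model as flexible as boosted trees. We study logistic models with bounded log odds and interactions of order at most $k$, on landscapes that contain a mixture of product distributions. We show that information about π can be small only if, under those product distributions, the log odds is close to a single tree whose depth depends on $k$ alone. The bound is polynomial in the distance to such a tree and does not involve the number $d$ of covariates. For tree ensembles with bounded coefficient sum that stay away from this exception, a one-step correction of the deviance minimizer estimates π with error of order $\sqrt{\log d/n}$, plus a term linear in the misspecification. The method also handles an unknown sampling bias whose logarithm has order $k$. If the log odds remains variable after boundedly many covariates are fixed, the probability of presence $p$ is then stably determined up to the exchange of $p$ and $1-p$. The constants in these results are not explicit.

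KEY WORDS: Presence-only data; Prevalence; Boosted trees; Identifiability; Sampling bias; Positive and unlabeled data

## 1. Introduction

Records of where a species was found are plentiful, while reliable records of where it is absent are scarce. Comparing the presences with a background sample from the landscape shows which locations the species prefers. It does not directly show how common the species is, because multiplying the probability of presence by a constant leaves the distribution of both samples unchanged.

Ward, Hastie, Barry, Elith and Leathwick (2009) fitted logistic models to such data with the prevalence π supplied from outside. In their eel example, which used trees of depth four in 21 covariates, the validation deviance was smallest near $\pi=0.6$, against a true value of 0.513. They warned against treating this as an estimate, since π is unidentified when the log odds is unrestricted. A sum of shallow trees is not unrestricted, however: its interactions have bounded order. We ask whether that restriction alone is enough to estimate π.

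Linear logistic models identify π (Lancaster and Imbens, 1996; Royle et al., 2012), but the reliance on linearity has been strongly criticized (Hastie and Fithian, 2013; Phillips and Elith, 2013). Nonparametric methods instead assume that the probability of presence approaches one somewhere (Blanchard, Lee and Scott, 2010). Closest to our work, Sang et al. (2025) identify π in additive models under nondegeneracy conditions, and a later preprint (arXiv:2612.47769) treats block additive models. We allow arbitrary overlapping interactions, with no smoothness and no knowledge of which covariates interact. We know of no earlier bound on the information about π in this setting that is uniform in the number of covariates.

Sampling bias is a second obstacle. It is usually handled with survey data or with separate covariates for bias and habitat (Fithian, Elith, Hastie and Keith, 2015). In Section 5 both may depend on all the covariates.

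The proofs borrow several ideas. Reducing degree by fixing variables is due to Nisan and Smolensky (see Buhrman and de Wolf, 2002). Applying Markov's inequality at an extremal point follows Kothari, Kovacs-Deak, Wang and Yang (2026). Our height estimates are modeled on the theory of unit equations (Beukers and Schlickewei, 1996) and on the congruence method of Dobrowolski (1979). The passage from exact to approximate structure is in the spirit of Kindler and Safra (2002). The estimator uses balancing weights, as in Hirshberg and Wager (2021).

## 2. The presence-only problem with bounded interactions

Let μ be the distribution of the covariates $x=(x_1,\dots,x_d)$ over the landscape. The probability of presence is $p=e^\eta/(1+e^\eta)$, and $\pi=\int p\,d\mu$. Background points have distribution μ, and observed presences have density $p/\pi$ with respect to μ.

Fix $k\ge1$ and $M\ge1$. Let $\mathcal H_k$ be the space of finite sums of bounded measurable functions, each depending on at most $k$ covariates. Let $\mathcal H_k(M)$ consist of its members with $|\eta|\le M$, and put $m_0=1/(1+e^M)$. The letters $C$, $K$ and α denote positive constants that depend only on $k$ and $M$ and may change from line to line.

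Two species give the same data exactly when $p'=cp$ almost everywhere, where $c=\pi'/\pi$. Wherever $cp<1$,

$$\operatorname{logit}(cp)=\eta+\log c-(1-c)\Phi_{1-c}(\eta),\qquad \Phi_t(\eta)=\frac{\log(1+te^\eta)}{t},\quad \Phi_0(\eta)=e^\eta. \tag{1}$$

The information about π therefore comes from the interactions of order greater than $k$ in $\Phi_t(\eta)$.

Define the *separation* $\Gamma(\eta)$ as the largest number in $[0,1]$ such that

$$\|p'-cp\|_{L^1(\mu)}\ge\Gamma\,|1-c|\quad\text{for all }\eta'\in\mathcal H_k(M),\ c\in[m_0,1/m_0], \tag{2}$$

$$\|e^\eta-g\|_{L^1(\mu)}\ge\Gamma\quad\text{for all }g\in\mathcal H_k. \tag{3}$$

If $\Gamma>0$, then π is identified within $\mathcal H_k(M)$.

A *tree of depth $D$* reads at most $D$ covariates, one at a time. Its next choice and its output are measurable functions of the values already read. Ordinary regression trees are a special case. Write $\Delta_D(\eta;\nu)$ for the $L^1(\nu)$ distance from η to the functions computed by such trees.

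A bounded tree of depth $k$ belongs to $\mathcal H_k$, and so does any bounded function of it. If η is such a tree, then so is $\operatorname{logit}(cp)$, and π is lost. Our first result says that single trees are the only obstruction, once a larger depth is allowed.

THEOREM 1: *There is a depth $D=D(k)$ with the following property. Let $\eta\in\mathcal H_k(M)$. Suppose that $\mu\ge\kappa\int\nu\,\rho(d\nu)$, where ρ is a probability distribution on product probability measures ν satisfying $\Delta_D(\eta;\nu)\ge\Delta$. Then*

$$\Gamma(\eta)\ge\kappa\,\Delta^K/C.$$

*In the other direction, $\Gamma(\eta)\le e^M\Delta_k(\eta;\mu)$ for every landscape.*

None of the constants involves $d$. The covariates need not be independent: for example, any nonsingular Gaussian landscape is a mixture of product measures.

For a product measure ν, write $f=\sum_S f_S$ for the Hoeffding decomposition, in which $f_S$ depends only on $x_S$ and has mean zero in each of those covariates. Suppose the highest-order components of η include $D+1$ on disjoint sets, each with variance at least $v_0$. Fixing any $D$ covariates leaves one of them intact. The conditional variance of η is then at least $v_0$, and $\Delta_D(\eta;\nu)\ge v_0/(2M)$.

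### 2.1 *The estimation procedure*

Now let $x\in\mathbb R^d$. Let $\mathcal T$ be the set of indicators of regions cut out by at most $k$ threshold conditions on single covariates. These are the leaves of ordinary trees of depth $k$. Let $\mathcal F$ consist of the finite sums $\sum a_j\varphi_j$ with $\varphi_j\in\mathcal T$ and $\sum|a_j|\le M$.

We observe $2n$ independent pairs $(x_i,z_i)$. Each is an observed presence ($z=1$) or a background point ($z=0$) with equal probability, so that

$$\mathbb P(z=1\mid x)=\frac{p(x)}{p(x)+\pi}. \tag{4}$$

This is the observed likelihood of Ward et al. (2009) with equal sampling rates. Fix $\beta\in(0,1/2)$ and put $\lambda=\sqrt{\log(2d/\beta)/n}$.

1. On the first half of the data, minimize the average negative log-likelihood of (4), to within λ, over $\eta\in\mathcal F$ and $\pi\in[m_0,1-m_0]$. Call the result $(\hat\eta,\hat\pi)$.

2. On the second half, write $\hat p_i=\hat p(x_i)$. Without looking at the labels, choose weights $h_i\in[-1,1]$ to maximize
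$$B=\frac1n\sum_i\frac{h_i}{1-\hat p_i}\qquad\text{subject to}\qquad\Big|\frac1n\sum_ih_i\varphi(x_i)\Big|\le C_0\lambda\ \text{ for all }\varphi\in\mathcal T.$$
The constant $C_0=C_0(k)$ is specified in Section 4.

3. Compute
$$A=\frac1n\sum_ih_i\,\frac{\hat p_i+\hat\pi}{\hat p_i(1-\hat p_i)}\Big\{\frac{(1-z_i)\hat p_i}{\hat\pi}-z_i\Big\}.$$
Report $\tilde\pi=\hat\pi(1+A/B)$, truncated to $[0,1]$. If $B=0$, report $\hat\pi$.

Step 2 is a linear program. It seeks weights that are nearly orthogonal to every tree but correlated with the fitted odds. An error in $\hat\eta$ then has almost no first-order effect on $A$, while an error in $\hat\pi$ does.

THEOREM 2: *Let the true log odds satisfy $|\eta_0|\le M$ and $\|\eta_0-\eta\|_{L^2(\mu)}\le\varepsilon$ for some $\eta\in\mathcal F$ with $\Gamma=\Gamma(\eta)>0$. With probability at least $1-\beta$,*

$$|\hat\pi-\pi|\le\frac{C(\sqrt\lambda+\varepsilon)}{\Gamma},\qquad|\tilde\pi-\pi|\le\frac{C(\lambda+\varepsilon)}{\Gamma^4}.$$

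*In particular, under the conditions of Theorem 1,*

$$|\tilde\pi-\pi|\le\frac{C}{\kappa^4\Delta^K}\Big\{\sqrt{\frac{\log(2d/\beta)}{n}}+\varepsilon\Big\}.$$

Thus, when the model is correct and $\Gamma>0$, minimizing the deviance over π is consistent, and one correction gives the parametric rate. A term linear in ε is unavoidable, since rescaling $p$ by $1-\varepsilon$ moves the log odds by $O(\varepsilon)$ and does not change the data.

### 2.2 *A simple example*

The depth $D(k)$ supplied by our proof is very large, and Theorem 1 says nothing when $d\le D(k)$. Theorem 2 has no such restriction. The following criterion applies with as few as $k+2$ covariates.

PROPOSITION 1: *Let $\mu\ge\kappa\nu$ for a product measure ν and some $\kappa>0$. Suppose $\eta\in\mathcal H_k(M)$ has the form*

$$\eta(x)=f_1(x_1)+\dots+f_{k+1}(x_{k+1})+f_0(x_{k+2},\dots,x_d).$$

*Suppose that, under ν, none of $f_1,\dots,f_{k+1}$ is almost surely constant, and $f_0$ is not almost surely confined to fewer than $2^k$ values. Then $\Gamma(\eta)>0$.*

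*Proof.* Draw $x,x'$ independently from ν. Let ∂ be the mixed difference obtained by switching each of the first $k+1$ covariates between $x$ and $x'$. It annihilates $\mathcal H_k$, so $\mathbb E|\partial f|\le2^{k+1}\|f-g\|_{L^1(\nu)}$ for all $g\in\mathcal H_k$.

With positive probability, all the numbers $a_i=\exp\{f_i(x_i')-f_i(x_i)\}$ differ from 1. In that case $\partial e^\eta\ne0$, which gives (3) for some positive Γ. For $t\ne0$, the equation $\partial\Phi_t(\eta)=0$ requires $u=te^{\eta(x)}$ to be a root of

$$\prod_{|\omega|\text{ even}}(1+ua^\omega)-\prod_{|\omega|\text{ odd}}(1+ua^\omega),\qquad a^\omega=\prod_{i\in\omega}a_i,\quad\omega\subseteq\{1,\dots,k+1\}.$$

This polynomial has degree at most $2^k$, vanishes at zero, and has linear coefficient $\prod(1-a_i)\ne0$. It therefore has fewer than $2^k$ nonzero roots. By the assumption on $f_0$, $\partial\Phi_t(\eta)\ne0$ with positive probability whenever $\Phi_t(\eta)$ is defined.

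Suppose that $\|p'_j-c_jp\|_{L^1(\nu)}/|1-c_j|\to0$ along a sequence with $c_j\to c$. If $c=1$, then (1) gives $\mathbb E|\partial\Phi_{1-c_j}(\eta)|\to0$, and hence $\partial e^\eta=0$ almost surely. If $c\ne1$, then $\eta_j'\to\operatorname{logit}(cp)$ in $L^1(\nu)$, and hence $\partial\Phi_{1-c}(\eta)=0$ almost surely. Both are impossible, so (2) holds for some positive Γ. ∎

For trees of depth four, it is enough that five covariates enter only through main effects and that the rest of the model takes 16 values.

## 3. Details and development of the separation bound

We first treat binary covariates and exact identities. We then pass to arbitrary product measures and approximate identities.

### 3.1 *Binary covariates*

A function on $\{0,1\}^N$ has a unique multilinear expansion. Its degree is at most $k$ exactly when all mixed differences of order $k+1$ vanish. A *top monomial* is a monomial of largest degree with nonzero coefficient. Its coefficient is unchanged when variables outside it are fixed.

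Let $F$ map $\{0,1\}^R$ to a normed space, with degree at most $k$ and $\|F\|\le H$. For every set $I$ of coordinates,

$$\Big\|\sum_{g\in I}\{F(e_g)-F(0)\}\Big\|\le2k^2H. \tag{5}$$

To see this, give the coordinates in $I$ independent Bernoulli($t$) values and set the others to zero. The mean of $F$ is a polynomial in $t$ of degree at most $k$, whose derivative at zero is the sum in (5). Markov's inequality for polynomials, applied to each linear functional, gives the bound.

Call a function *active* on a block of variables if it is nonconstant in that block for every setting of the other variables.

PROPOSITION 2: *For all $m$ and $k$ there is an $n_0(m,k)$ with the following property. Let $f_1,\dots,f_m$ be real functions of degree at most $k$ on $\{0,1\}^N$. If there are $n_0$ disjoint blocks on each of which every difference $f_i-f_j$, $i\ne j$, is active, then $e^{f_1},\dots,e^{f_m}$ are linearly independent.*

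*Proof.* We use induction on $m$, the case $m=1$ being trivial. Take $n_0=Rr$, where

$$r>\max\{n_0(m-1,k),\ 2k^2(m!)^4\}$$

and $R$ is chosen below. Fix the variables outside the blocks, and suppose that $\sum c_ie^{f_i}=0$ is a nontrivial relation. By induction, every $c_i$ is nonzero.

*Heights.* The degree bounds, the activity assumptions and the relation are polynomial equations and inequations over $\mathbb Q$ in the $c_i$ and the positive numbers $e^{f_i(x)}$. By Tarski's transfer principle, we may assume that all these numbers are real algebraic.

Work in a number field containing them. Let $|\cdot|_v$ be its absolute values, with the usual weights $n_v$ (Bombieri and Gubler, 2006, Chapter 1). Thus $\sum n_v\log|a|_v=0$ for $a\ne0$, the archimedean weights sum to one, and the places above a prime ℓ contribute $-\log\ell$ to this sum when $a=\ell$. For a vector $a$ with nonzero entries, put

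$$h(a)=\sum_vn_v\log\max_i|a_i|_v,\qquad\|a\|=\sum_vn_v\sum_i\big|\log|a_i/a_1|_v\big|.$$

Both are unchanged by scaling $a$. For vectors of length $m$, the product formula gives $h(a)\le\|a\|\le2m\,h(a)$.

Let $u_i(x)=c_ie^{f_i(x)}$. Choose $x^*$ to maximize $\|u(x)\|$, and call the maximum $H$. Put $w_i(x)=u_i(x)/u_i(x^*)>0$. Then

$$\sum_iu_i(x^*)w_i(x)=0\quad\text{for all }x. \tag{6}$$

*A subcube with little variation.* Split the blocks into $R$ groups of $r$. For each group $g$, let $x^g$ maximize $\|w(x)\|$ among the points that agree with $x^*$ outside that group. For $\omega\in\{0,1\}^R$, let $x^\omega$ use $x^g$ on the groups with $\omega_g=1$ and $x^*$ elsewhere.

The array $F(\omega)=(\log|u_i(x^\omega)/u_1(x^\omega)|_v)_{i,v}$ lies in a weighted $\ell^1$ space and has norm at most $H$. It has degree at most $k$, because the vanishing of a mixed difference of $f_i$ is a multiplicative identity in the number field. By (5), every signed sum of the increments $F(e_g)-F(0)$ has norm at most $4k^2H$. Khintchine's inequality in each coordinate, followed by Cauchy–Schwarz, gives

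$$(2R)^{-1/2}\sum_g\|w(x^g)\|\le4k^2H.$$

Hence one group defines a subcube $\mathcal B$, with $r$ free blocks, on which

$$h(w(x))\le\|w(x)\|\le\theta H,\qquad\theta=6k^2/\sqrt R.$$

*A bound on $H$.* By induction, there are $m-1$ points of $\mathcal B$ whose vectors $w(x)$ are linearly independent. By (6), $u(x^*)$ is proportional to the vector of their signed maximal minors. Therefore $h(u(x^*))\le m\theta H+\log m!$. If $\theta\le1/(4m^2)$, it follows that $H\le4m\log m!$.

*Choosing $m$ points.* For $x^{(1)},\dots,x^{(m)}\in\mathcal B$ and a permutation σ, put $\zeta_\sigma=\prod_jw_{\sigma(j)}(x^{(j)})$. We claim that the points can be chosen so that the $\zeta_\sigma$ are distinct.

There are at most $(m!)^2$ functions $\log(\zeta_\sigma/\zeta_\tau)$, $\sigma\ne\tau$, on $\mathcal B^m$. Each has degree at most $k$ and is active on $r$ disjoint blocks. Suppose a product Π of some of them is not identically zero, and let $G$ be another. Choose $y$ to maximize $|\Pi|$.

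If $\Pi G$ vanished identically, then $G(y)=0$. A change within each of the $r$ blocks would then make $G$ nonzero, and so make Π zero. Applying (5) to Π on the cube generated by these changes gives $r\le2k^2(m!)^4$, a contradiction. The product of all the functions is therefore nonzero somewhere, which proves the claim.

*The contradiction.* By (6), the determinant $\sum_\sigma\operatorname{sgn}(\sigma)\zeta_\sigma$ vanishes. Also

$$h(\zeta)\le m\theta H\le4m^2\theta\log m!.$$

Let $L=m!$, let $\ell>L$ be prime, and put $Z_\ell=\sum_\sigma\operatorname{sgn}(\sigma)\zeta_\sigma^\ell$. Expanding the ℓth power of the determinant shows that $Z_\ell$ equals ℓ times an integer form of degree ℓ in ζ. Thus $|Z_\ell|_v\le|\ell|_v\max_\sigma|\zeta_\sigma|_v^\ell$ at the finite places. At the archimedean places, $|Z_\ell|_v\le L\max_\sigma|\zeta_\sigma|_v^\ell$. If $Z_\ell\ne0$, the product formula gives

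$$0\le-\log\ell+\log L+\ell\,h(\zeta).$$

Choose $R$, depending only on $m$ and $k$, so large that $\theta\le1/(4m^2)$ and this inequality fails for each of the first $L$ primes above $L$. Then $s\mapsto\sum\operatorname{sgn}(\sigma)\zeta_\sigma^s$ has $L$ real zeros. By Descartes' rule, an exponential sum with $L$ distinct positive bases has at most $L-1$. ∎

We apply this in two settings, the second of which is needed for sampling bias.

- **Setting I.** We are given η and $t\in[0,1]$. Put $\Phi=\Phi_t(\eta)$ and $Q_1=\eta$.
- **Setting II.** We are given η and η′. Put $\Phi=\log p-\log p'$, $Q_1=\eta$, $Q_2=\eta-\eta'$ and $Q_3=\eta+\eta'$.

We say that $Q_1$ is *settled* on a set if it is constant there, and that $Q_2$ or $Q_3$ is settled if it is zero there.

PROPOSITION 3: *There is a $D_1=D_1(k)$ such that the following holds in either setting. If the log odds and Φ have degree at most $k$ on $\{0,1\}^N$, then some $Q_a$ is settled on a subcube that fixes at most $D_1$ variables.*

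*Proof.* Consider any relation $\sum_{i\le m}c_ie^{f_i}=0$ with exponents of degree at most $k$. Group the terms into classes within which the exponents differ by constants. Call the relation *trivial* if every class sums to zero. We first show that fixing at most $k^2m^4n_0(m,k)$ variables makes it trivial.

If it is not trivial, there is a nontrivial relation among representatives of the classes. Greedily choose disjoint blocks, each the union of one top monomial from every difference of representatives. Each block has at most $km^2$ variables, and all these differences are active on it. By Proposition 2, the process stops with fewer than $n_0$ blocks. Their union then meets every top monomial of some difference. Fixing the union lowers the degree of that difference and raises no other degree. This can happen at most $km^2$ times.

In Setting I with $t>0$, use the relation $1+te^\eta-e^{t\Phi}=0$. On the resulting subcube, the constant term must share its class with another term. Either η or Φ is constant there, and in both cases η is constant.

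If $t=0$, then $e^\eta$ has degree at most $k$, and we may assume that it is nonconstant. Its mixed difference over a top monomial $T$ is a nonzero constant $c$:

$$\sum_{\omega\in\{0,1\}^T}\pm e^{\eta(y,\omega)}=c\quad\text{for all settings }y\text{ of the other variables.}$$

This relation has at most $2^k+1$ terms. Once it is trivial, some $\eta(\cdot,\omega)$ is constant. Fixing $T$ at that ω costs at most $k$ further variables.

In Setting II, use $1+e^{-\eta'}-e^\Phi-e^{\Phi-\eta}=0$. Every class of a trivial relation contains terms of both signs. A single class makes η constant. The two possible pairings give $\eta=\eta'$ and $\eta=-\eta'$. ∎

### 3.2 *General product measures*

For a product measure, put $V_j(f)=\sum_{|S|\ge j}\|f_S\|_2^2$. Thus $V_1$ is the variance and $V_0$ is the mean square. Set $l_1=1$ and $l_2=l_3=0$, so that $V_{l_a}(Q_a)$ measures how far $Q_a$ is from being settled.

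A *leaf* of a tree is the record of the covariates read and their values. Given the leaf, the unread covariates keep their product distribution.

PROPOSITION 4: *There is a $D=D(k)$ such that the following holds in either setting. Let the log odds belong to $\mathcal H_k(M)$, let ν be a product probability measure, and let $\delta=\|\Phi-g\|_{L^1(\nu)}$ for some $g\in\mathcal H_k$. Then some tree of depth $D$ satisfies*

$$\mathbb E\,\min_aV_{l_a}(Q_a\mid\text{leaf})\le C\delta^\alpha.$$

*Proof.* Put $s=D_1+1$ and $N=3sk$. Choose levels $j_a$ with $l_a\le j_a\le k$, and define

$$U=\delta+\sum_aV_{j_a+1}(Q_a),\qquad\gamma=\min_a\ \min_{|J|\le N}\ \sum_{|S|=j_a,\ S\cap J=\emptyset}\|(Q_a)_S\|_2^2.$$

The main step is to prove

$$\gamma\le CU^\alpha. \tag{7}$$

Since the $Q_a$ are bounded, we may assume $U\le1$.

*An inequality on the cube.* Choose pairwise disjoint sets $T_{a,i}\subseteq\{1,\dots,N\}$, for $i=1,\dots,s$, with $|T_{a,i}|=j_a$. Write $\widehat f(T)$ for the Walsh coefficients of a function on $\{0,1\}^N$. For log odds of degree at most $k$ on this cube, bounded by $M$, we claim that

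$$\Big\{\prod_{a,i}\widehat Q_a(T_{a,i})^2\Big\}^K\le C\Big\{\sum_{|T|>k}\widehat\Phi(T)^2+\sum_a\sum_{|T|>j_a}\widehat Q_a(T)^2\Big\}. \tag{8}$$

Both expressions in braces are analytic functions of the log odds and $t$, which range over a compact polytope. The Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) gives (8), with some $K\ge1$, provided that the left side vanishes wherever the right side does.

Suppose the right side vanishes. Then Φ has degree at most $k$ and each $Q_a$ has degree at most $j_a$. By Proposition 3, some $Q_a$ is settled after at most $D_1$ variables are fixed. One of its $s$ sets $T_{a,i}$ avoids these variables, so the corresponding coefficient is unchanged by the restriction. That coefficient is zero because $j_a\ge l_a$. This proves (8).

*Embedding random cubes.* Color the covariates by a map $\chi:\{1,\dots,d\}\to\{1,\dots,N\}$, and draw $x,x'$ independently from ν. For $\omega\in\{0,1\}^N$, let $x^\omega$ use $x'$ on the colors with $\omega_c=1$ and $x$ on the rest. Each $x^\omega$ has distribution ν. For $f\in\mathcal H_k$, the function $\omega\mapsto f(x^\omega)$ has degree at most $k$.

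The contribution of $f_S$ to $\widehat f(T)$ is zero unless $\chi(S)\supseteq T$. These contributions are orthogonal, and

$$\mathbb E\,\widehat f(T)^2=\sum_{S:\,\chi(S)\supseteq T}2^{-|\chi(S)|}\|f_S\|_2^2\le V_{|T|}(f). \tag{9}$$

For $|T|>k$ we have $\widehat g(T)=0$, and so $\mathbb E|\widehat\Phi(T)|\le\delta$. Since Φ is bounded, the right side of (8) has expectation at most $CU$. Writing $Y_{a,i}=\widehat Q_a(T_{a,i})$, Jensen's inequality gives

$$\mathbb E\prod_{a,i}Y_{a,i}^2\le CU^{1/K}. \tag{10}$$

Let $\bar Y_{a,i}$ be the conditional expectation of $Y_{a,i}$ given the coordinates of $x$ and $x'$ whose colors lie in $T_{a,i}$. These variables are independent and bounded by $2M$. The variable $\bar Y_{a,i}$ retains exactly the contributions with $\chi(S)=T_{a,i}$. Every other nonzero contribution has $|S|>j_a$, so $\mathbb E(Y_{a,i}-\bar Y_{a,i})^2\le U$. Together with (10), this gives

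$$\prod_{a,i}\mathbb E\,\bar Y_{a,i}^2\le C\big(U^{1/K}+U^{1/2}\big) \tag{11}$$

for every coloring.

Now choose the colors independently and uniformly. Consider families of pairwise disjoint covariate sets $S_{a,i}$ with $|S_{a,i}|=j_a$. Each family satisfies $\chi(S_{a,i})=T_{a,i}$ for all $a,i$ with probability at least $N^{-N}$. The average of the left side of (11) is therefore at least

$$(2N)^{-N}\sum_{\text{families}}\ \prod_{a,i}\|(Q_a)_{S_{a,i}}\|_2^2.$$

Sum over the sets one at a time. Those already chosen occupy at most $N$ covariates, so each summation contributes a factor of at least γ. The total is at least $\gamma^s$ in Setting I and $\gamma^{3s}$ in Setting II. This proves (7).

*Building the tree.* Start with all $j_a=k$, so that $U=\delta$. Take the first pair $(a,J)$, in a fixed order, that attains γ. Read the covariates in $J$ and lower $j_a$ by one. Restrictions of $\mathcal H_k$ remain in $\mathcal H_k$, and

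$$\mathbb E\,V_j(f\mid x_J)=\sum_{|S\setminus J|\ge j}\|f_S\|_2^2.$$

Let $U'$ be the value of $U$ for the restricted functions and the new levels. By (7),

$$\mathbb EU'\le U+\gamma\le U+CU^\alpha,$$

where we may take $\alpha\le1$.

Repeat on each branch, stopping when some $j_a$ falls below $l_a$. At that point $V_{l_a}(Q_a)\le U$. There are at most $3(k+1)$ rounds, so the depth is at most $D=3(k+1)N$. Each choice is a measurable function of the values read. Since $u\mapsto u+Cu^\alpha$ is increasing and concave, repeated use of Jensen's inequality bounds the mean of the final $U$ by $C\delta^\alpha$ for $\delta\le1$, with new constants. For $\delta>1$ the conclusion follows from boundedness. ∎

*Proof of Theorem 1.* Fix a product measure ν. In Setting I, approximate η by its conditional mean on the leaves of the tree in Proposition 4. This gives

$$\Delta_D(\eta;\nu)^K\le C\,\|\Phi_t(\eta)-g\|_{L^1(\nu)}\qquad(0\le t\le1,\ g\in\mathcal H_k). \tag{12}$$

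The case $t=0$ is the bound needed for (3).

For (2), put $\delta=\|p'-cp\|_{L^1(\nu)}/|1-c|$. We may assume $\delta\le1$. If $c<1$, both $p'$ and $cp$ lie in $[m_0^2,1-m_0]$, where the logit is Lipschitz. By (1), $\Phi_{1-c}(\eta)$ is within $C\delta$ of $\mathcal H_k$. Hence $\Delta_D(\eta;\nu)^K\le C\delta$.

If $c>1$, exchange the two species and replace $c$ by $1/c$, which leaves δ unchanged. This gives $\Delta_D(\eta';\nu)^K\le C\delta$. Now η is within $C\delta$ of $\operatorname{logit}(p'/c)$, which is a 1-Lipschitz function of η′. A function of a tree is a tree, so again $\Delta_D(\eta;\nu)^K\le C\delta$.

Integrating these inequalities over ρ proves the lower bound. For the upper bound, take any tree $f$ of depth $k$, truncated to $[-M,M]$, and use $g=e^f$ in (3). ∎

## 4. Estimating π

*Proof of Theorem 2.* We may assume $\lambda\le1$ and $\varepsilon\le2M$. Let $p_0$ be the true probability of presence, and let $\bar\mu$ be the distribution of the pooled covariates. Then $\mu/2\le\bar\mu\le C\mu$.

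The class $\mathcal T$ produces at most $\{2d(m+1)\}^k$ patterns on $m$ points, so its VC dimension is $O_k(\log2d)$. We use the standard bound $O(\sqrt{V/n})$ on the Rademacher complexity of a class of VC dimension $V$ (van der Vaart and Wellner, 1996), together with contraction and the bounded differences inequality. These give two facts, each with probability at least $1-\beta/4$.

First, the average negative log-likelihood is within $C\lambda$ of its mean, uniformly over the parameters in Step 1. Second, for any fixed function $|h|\le1$, all the averages $n^{-1}\sum h(x_i)\varphi(x_i)$, $\varphi\in\mathcal T$, are within $C_0\lambda$ of their means. This defines $C_0(k)$.

*The first step.* All probabilities in (4) are bounded away from zero and one. Excess log loss is therefore comparable to squared error. Comparing $(\hat\eta,\hat\pi)$ with $(\eta,\pi)$ gives

$$\|\hat p/\hat\pi-p/\pi\|_{L^2(\mu)}\le C(\sqrt\lambda+\varepsilon).$$

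Apply (2) with $c=\hat\pi/\pi$. We obtain

$$|\hat\pi-\pi|+\|\hat\eta-\eta\|_{L^2(\mu)}+\|\hat\eta-\eta_0\|_{L^2(\mu)}\le r_n:=C(\sqrt\lambda+\varepsilon)/\Gamma. \tag{13}$$

This is the first assertion. If $r_n$ exceeds a sufficiently small fixed multiple of Γ, then $(\lambda+\varepsilon)/\Gamma^4\ge1/C$, and the second assertion is trivial. Assume otherwise, and condition on the first half of the data.

*The denominator.* By (3) and the Hahn–Banach theorem, there is a function $|h^*|\le1$ with

$$\int h^*g\,d\bar\mu=0\ \text{ for all }g\in\mathcal H_k,\qquad\int h^*e^\eta\,d\bar\mu\ge\Gamma/2.$$

The weights $h^*(x_i)$ are feasible in Step 2 with probability at least $1-\beta/4$. Since $1/(1-\hat p)=1+e^{\hat\eta}$, Hoeffding's inequality and (13) give

$$B\ge\Gamma/2-Cr_n-C\lambda\ge\Gamma/4.$$

*The numerator.* Put $\xi=\pi/\hat\pi-1$. By (4), the conditional mean of the factor multiplying $h_i$ in $A$ is

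$$\frac{\hat p+\hat\pi}{p_0+\pi}\Big\{\frac{\xi}{1-\hat p}+\frac{\hat p-p_0}{\hat p(1-\hat p)}\Big\}=\frac{\xi}{1-\hat p}+(\hat\eta-\eta_0)+O\big\{\xi^2+(\hat\eta-\eta_0)^2\big\},$$

evaluated at $x_i$. The weights do not depend on the labels, so $A$ is within $C\lambda$ of its conditional mean by Hoeffding's inequality.

The constraint in Step 2 bounds the weighted average of $\hat\eta-\eta$ by $2MC_0\lambda$. Two more uses of Hoeffding's inequality bound the average of $|\eta-\eta_0|$ by $C(\varepsilon+\lambda)$, and the average of the quadratic remainder by $C(r_n^2+\lambda)$. Allow failure probability $\beta/8$ for each of the four uses of Hoeffding's inequality. Then

$$|A-\xi B|\le C(\lambda+\varepsilon+r_n^2).$$

Before truncation, $\tilde\pi-\pi=\hat\pi(A-\xi B)/B$. Hence $|\tilde\pi-\pi|\le C(\lambda+\varepsilon+r_n^2)/\Gamma\le C(\lambda+\varepsilon)/\Gamma^4$. The last assertion follows from Theorem 1. ∎

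## 5. Unknown sampling bias

Suppose presences are recorded at a rate $b(x)>0$ that varies over the landscape. Their density relative to the background is then $bp$, after a normalizing constant is absorbed into $b$. We assume only that $\log b\in\mathcal H_k$.

One ambiguity is unavoidable. The pairs $(b,p)$ and $(be^\eta,1-p)$ have the same product, and both belong to the model. The next result shows that, for a sufficiently rich response, the exchange of $p$ and $1-p$ is the only ambiguity at each location.

THEOREM 3: *Let $\eta,\eta'\in\mathcal H_k(M)$ and $\log b,\log b'\in\mathcal H_k$, and let ν be a product probability measure. Suppose that, under ν, $\operatorname{Var}(\eta\mid x_J)\ge v_0>0$ almost surely for every set $J$ of at most $D(k)$ covariates. Then*

$$\int\big(|\eta|-|\eta'|\big)^2d\nu\le\frac{C}{v_0}\,\big\|\log(bp)-\log(b'p')\big\|_{L^1(\nu)}^\alpha.$$

*In particular, if the landscape is equivalent to ν, presence-only data determine $\min(p,1-p)$ almost everywhere. If it is also known that $p\le1/2$, they determine $p$, π and $b$.*

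*Proof.* Apply Proposition 4 in Setting II with $g=\log b'-\log b$. On a leaf, let $W$ be the conditional mean of $(|\eta|-|\eta'|)^2$. Then $W\le M^2$, and $W$ is at most both $V_0(Q_2)$ and $V_0(Q_3)$. Also $V_1(Q_1)\ge v_0$ and $v_0\le M^2$. The minimum in Proposition 4 is therefore at least $\min(v_0,W)\ge v_0W/M^2$. Taking expectations gives the inequality, and the remaining statements follow by setting its right side to zero. ∎

## 6. Conclusions

A bound on interaction order is enough to make prevalence estimable under a logistic model, provided the log odds is bounded and the separation is positive. Theorem 1 shows that, on landscapes containing a mixture of product measures, the separation can be small only near a single tree of bounded depth. Theorem 2 converts separation into the parametric rate, with a factor $\sqrt{\log d}$ for the number of covariates. This does not conflict with the non-identifiability of the unrestricted model noted by Ward et al. (2009). It shows that their conclusion does not carry over to ensembles of shallow trees.

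There are three limitations. The depth $D(k)$ and the constants are large or unspecified, so the results give rates and not practical sample sizes. Step 1 asks for an approximate global minimizer of the deviance, and we have not shown that EM with boosting finds one. Finally, the information comes from the assumption that interactions have bounded order on the logit scale. Theorem 2 quantifies the cost of departing from that assumption, but the data cannot rule out a rescaled species that violates it. An independent estimate of prevalence remains valuable wherever one can be obtained.
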